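# Learning Heterogeneous Survival Treatment Effects under Hidden Confounding: Sharp Limits for Finite Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Garriga et al. (2026) learn heterogeneous survival treatment effects (HSTEs) of interventions that last $L$ decisions, with usual care continuing until a horizon $\tau$. Their guarantees require that every confounder be recorded. We determine how much of the same effect can be learned when a hidden variable influences treatment, covariates and death. For a general class of patient-specific treatment rules, the largest identified set has a width that equals, within a factor of two, the minimax risk of estimating one patient's treatment weight from that patient's own record. No survival model is needed, and the confounder need not be recoverable for patients who die early. When each patient has an arbitrary state-dependent rule, a closed-form learner attains the minimax error $(nc^L)^{-1/2}+vL/\sqrt{cN}$. Here $c$ is the overlap, $N$ counts a survivor's returns to each state, and $v\le1/2$ measures the influence of later treatment on survival. When nothing is known about the form of the rules, ordinary history adjustment is minimax optimal across landmarks, and it tolerates windows of logarithmic length and no longer.

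## 1 Introduction

Treatment decisions often reflect things that never reach the medical record, such as frailty or a patient's wishes. These factors also predict survival. Garriga et al. (2026) introduced a doubly robust (DR) learner for the effect of prescribing a short treatment sequence and then returning to the natural course of care. Like other learners of this kind, it assumes that such hidden factors are absent. In this paper, ***we determine how accurately these effects can be learned without sequential exchangeability.***

Repeated treatment decisions carry information about a hidden confounder, but three obstacles stand in the way of using it. First, later decisions respond to earlier treatment and affect survival themselves. Second, death ends the record, so the frailest patients reveal the least. Third, if a treatment sequence determines the confounder, then positivity fails for interventions on that sequence (D'Amour, 2019).

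The estimand of Garriga et al. offers a way past all three. Its weighting formula involves only survivors, and survivors have the longest records. Positivity is needed only in the short intervention window, while the long natural course reveals how the patient tends to be treated. The bias from using post-treatment data can then be controlled by a martingale argument.

We make three **contributions**.

**(1)** We characterize worst-case identification under hidden confounding by a one-patient estimation problem (Theorem 1). The characterization is within a factor of two, and it is exact when death does not truncate records.

**(2)** We find the worst-case bias of the functional targeted by the DR learner, averaged over $K$ landmarks, and show that no method improves its order (Theorem 2). The critical window length is $\log K/\log(1/c)$.

**(3)** We give a minimax-optimal learner for arbitrary patient-specific, state-dependent rules (Theorem 3). It needs no pre-landmark history, and its bias has a product form.

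## 2 Related Work

**Inferring confounders from multiple treatments.** Wang and Blei (2019) proposed reconstructing a confounder from many causes, including for interventions on a subset of them. Bica et al. (2020) and Hatt and Feuerriegel (2024) developed sequential versions. These arguments rely on exact recovery of a substitute confounder. D'Amour (2019) and Ogburn et al. (2019) showed that identification can fail. Our results measure the error left by imperfect recovery.

**Unit-specific propensities.** The closest work is Blackwell and Yamauchi (2021). They put unit fixed effects in a parametric propensity model and prove asymptotic normality for the effect of the last few treatments in long, weakly dependent panels. We share their idea of fitting a propensity for each unit. We add truncation by death, nonparametric rules, dynamics without mixing, and matching lower bounds. The weights in Sec. 5 adapt conditional-probability weighting (Rosenbaum, 1987; Skinner and D'Arrigo, 2011; see also Arkhangelsky and Imbens, 2022).

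**Other approaches to hidden confounding.** Proximal methods require proxies with exclusion restrictions (Miao et al., 2018; Brahma et al., 2026). Later treatments generally violate those restrictions. Sharp bounds under other restrictions on confounding appear in Alvarez and Ferrando (2026), Ohnishi (2026) and Breunig (2026). Theorem 2 uses the classical fact that a predictor can learn only a limited amount about a fixed parameter (Blackwell and Dubins, 1962; Clarke and Barron, 1990). It is close in spirit to the case-crossover design (Maclure, 1991).

**Research gap.** We know of no earlier necessary and sufficient condition, or minimax rate, for removing hidden confounding from survival effects by means of the treatment record.

## 3 Problem Setting

**Notation.** We follow Garriga et al. (2026), with binary treatments $A_k$. The recorded history before decision $k$ is $H_k$. The event and censoring times are $T$ and $C$, and $E_k=\mathbb 1\{T>k,C>k\}$. We observe $n$ independent patients.

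**Setup.** Each patient has an unobserved variable $U$ in a standard Borel space. A patient at risk at time $k$ goes through four steps:

1. Treatment $A_k$ is drawn from $\pi_k(\cdot\mid H_k,U)$.
2. Death occurs with probability $\lambda_k(H_k,A_k,U)$.
3. If the patient survives, new covariates $X_{k+1}$ are drawn from $p_k(\cdot\mid H_k,A_k,U)$ and recorded.
4. The patient remains under observation with probability $G_{k+1}(H_{k+1},U)$.

Throughout, $c\le\pi_k(1\mid\cdot)\le1-c$ for some $c\in(0,1/3]$. The variable $U$ may contain all the noise driving a hidden process. Hidden states that evolve and respond to treatment are therefore included.

**Heterogeneous survival target.** At a landmark $t$, a sequence $a\in\{0,1\}^L$ replaces the next $L$ treatments, and censoring is removed. Later treatments follow the patient's own mechanism $\pi_k(\cdot\mid H_k,U)$. Write $\mathbb E^a$ for expectation under this intervention, and let $Y=\mathbb 1\{T>t+\tau\}$ with $\tau\ge L$. For $a\ne b$, the target is
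$$
\theta_t(h)=S^a_t(h)-S^b_t(h),\qquad S^a_t(h)=\mathbb E^a[Y\mid H_t=h,E_t=1].
$$
"Always versus never" means $a=(1,\dots,1)$ and $b=(0,\dots,0)$.

**A single landmark.** In Secs. 4.1 and 5, we relabel the landmark as $t=0$, condition on $H_0=h$, and end follow-up at $\tau$. The law of $U$ given $h$ is arbitrary. In those sections censoring may depend on the whole history but not on $U$, and
$$
\Gamma:=\prod_{k=1}^{\tau-1}G_k(H_k)\ge g>0 .
$$
The observed law then identifies $\Gamma$. Let $Y^{\rm obs}$ indicate that the patient is observed to survive through $\tau$.

## 4 Identification Strategies

### 4.1 Weighting survivors by their own records

A patient's **type** $\omega$ consists of the treatment rule and covariate kernels obtained by fixing $U$. Let $P_\omega$ be the law of the complete record
$$
R=(A_0,X_1,\dots,X_{\tau-1},A_{\tau-1})
$$
that this type generates in the absence of death and censoring. Define
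$$
w^a_\omega(R)=\prod_{k<L}\frac{\mathbb 1\{A_k=a_k\}}{\pi_k(a_k\mid H_k,\omega)},\qquad w_\omega=w^a_\omega-w^b_\omega .
$$
Each bounded function $\widehat w$ of the record gives an observable pseudo-outcome
$$
\Phi=Y^{\rm obs}\,\widehat w(R)/\Gamma . \tag{1}
$$
The following is the usual weighting identity (Robins et al., 2000), applied conditionally on $U$.

**Proposition 1.** Let $s(R,U)=\prod_{k<\tau}\{1-\lambda_k(H_k,A_k,U)\}$. Then
$$
\theta=\mathbb E_U\mathbb E_{\omega(U)}[s\,w_{\omega(U)}],\qquad \mathbb E\Phi=\mathbb E_U\mathbb E_{\omega(U)}[s\,\widehat w].
$$

*Proof in App. A.*

Let $\Omega$ be a set of types. Consider all models in which every patient's type belongs to $\Omega$, with no restriction on the law of $U$ or on the death hazards. Define
$$
\begin{aligned}
\mathcal D(\Omega)&=\sup\{|\theta-\theta'|:\text{two such models have the same observed law}\},\\
r(\Omega)&=\inf_{\widehat w}\sup_{\omega\in\Omega}\mathbb E_\omega|\widehat w(R)-w_\omega(R)| .
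\end{aligned}
$$
The first quantity is the ambiguity that can remain with infinitely many patients. The second is a minimax risk with one patient, and it does not involve survival.

**Theorem 1 (Identification is equivalent to one-patient estimation).** For every $\Omega$, we have $\mathcal D(\Omega)\le2r(\Omega)$. If the laws $P_\omega$ have a common $\sigma$-finite dominating measure, then
$$
r(\Omega)\le\mathcal D(\Omega)\le2r(\Omega).
$$
If, in addition, death can occur only in the last interval, then $\mathcal D(\Omega)=r(\Omega)$.

*Proof in App. A.*

Hidden confounding can therefore be removed uniformly if and only if one record estimates its own weight in the sense that $r(\Omega)\to0$. Moreover, pseudo-outcomes of the form (1) attain the optimal worst-case bias up to a factor of two.

**Corollary 1.** Fix $c$ and compare always versus never.

1. *Personal treatment rates.* Suppose there are no covariates and each type draws treatments independently with its own constant probability. As $\tau\to\infty$,
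$$
\mathcal D\to0\ \text{ if }L/\sqrt\tau\to0,\qquad \mathcal D\to2\ \text{ if }L/\sqrt\tau\to\infty .
$$
2. *Personal coefficients.* Suppose each type has $\pi_k(1\mid H_k)=\operatorname{expit}(\beta^\top\phi_k(H_k))$ with its own $\beta$. Assume the features are known, $\|\phi_k\|\le1$, and $\sum_{k<\tau}\phi_k\phi_k^\top\succeq\kappa\tau I$ almost surely. For fixed $L$, we have $\mathcal D\lesssim1/(\kappa\sqrt\tau)$.
3. *Evolving hidden states.* Suppose the only restriction is that the propensity changes by at most $\zeta\in[0,1]$ per step along each record. For fixed $L$, we have $\mathcal D\asymp\tau^{-1/2}+\zeta^{1/3}$.

*Proof in App. D.*

**Remark 1.** Since $\theta\in[-1,1]$, part 1 is a transition from full identification to none. It locates the conflict between recovery and positivity at $L\asymp\sqrt\tau$. Even the distribution of $U$ need not be identified. If a subgroup always dies in the first interval, the data reveal only its mean treatment rate, however large $\tau$ is.

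### 4.2 Conditioning on a long history

We now assume no known class of types, and we also let censoring depend on $U$. Let $\theta^{\rm obs}_t=m^a_t-m^b_t$ be the observed-data functional targeted by the DR learner. It is defined by $m^a_{t+\tau}=1$ and
$$
m^a_k(h)=\mathbb E\big[\mathbb 1\{T>k+1\}\,m^a_{k+1}(H_{k+1})\mid H_k=h,\ E_k=1,\ A_k=a_{k-t}\big], \tag{2}
$$
where the condition on $A_k$ is omitted for $k\ge t+L$.

Write $\bar\pi_k(\cdot\mid H_k)$ for the observed propensity among patients at risk. For $K$ landmarks, put
$$
\|f\|_K^2=\frac1K\sum_{t<K}\mathbb E[E_tf_t(H_t)^2],\qquad
\mathcal I=\sum_{k<K+L}\mathbb E\big[E_k\operatorname{KL}\{\pi_k(\cdot\mid H_k,U)\,\|\,\bar\pi_k(\cdot\mid H_k)\}\big].
$$
If patients follow countably many different treatment rules, then $\mathcal I$ is at most the entropy of the rule (App. B). The rules may be unknown and may depend arbitrarily on time and history. The influence of $U$ on covariates and death does not enter this entropy.

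**Theorem 2 (Optimal bias across landmarks).**

(i) Suppose $\lambda_k\le\lambda$, $1-G_k\le\mu$ and $\tau\mu\le1/2$. Then
$$
\|\theta^{\rm obs}-\theta\|_K\le\tau\lambda\left(5\sqrt{\frac{\mathcal I}{Kc^L}}+2\tau\mu\right).
$$

(ii) Let $B\ge1$ be an integer, and suppose $2L\le\tau$, $2\tau B\le K$ and $\lambda\le1/(2K)$. There are two models with hazards at most $\lambda$, no censoring, $\mathcal I\le B$ and the same observed law, whose always-versus-never effects satisfy
$$
\|\theta-\theta'\|_K\ge c_0\,\tau\lambda\min\left\{1,\sqrt{\frac{B}{Kc^L}}\right\}.
$$
Here $c_0>0$ is an absolute constant.

*Proof in App. B.*

**Remark 2.** The hazard bound already gives $|\theta_t|\le\tau\lambda$, so the bias should be compared with $\tau\lambda$. For fixed $L$ and $\tau$, true effects can have this order at every landmark. If $\mathcal I=O(1)$ and $\mu=O(1/K)$, the bias is smaller by a factor $O(K^{-1/2})$. Without censoring, the optimal relative error vanishes exactly when $Kc^L/B\to\infty$. The critical window length is thus
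$$
L^*=\frac{\log(K/B)}{\log(1/c)} .
$$

## 5 Minimax Learning of HSTEs

We return to a single landmark. Let $Z_k=z_k(H_k)$ be a known clinical state with countably many values. We use three conditions, each holding for both sequences $d\in\{a,b\}$ and every landmark history.

**(B1) Personal rules.** For $k<\tau$, we have $\pi_k(\cdot\mid H_k,U)=\pi(\cdot\mid Z_k,U)$. Each patient may have a different, arbitrary table of treatment probabilities.

**(B2) Returns.** Call a complete record *recurrent* if every state occupied in the window is visited at least $N$ times during $L,\dots,\tau-1$. We require $\mathbb P^d(Y=1,\ \text{not recurrent})\le\eta$.

**(B3) Influence of later treatment.** Let $\Delta_k(H_k,U)$ be the effect on survival through $\tau$ of setting $A_k=1$ instead of $0$, followed by the natural course. With $\pi_k=\pi(1\mid Z_k,U)$, we require
$$
\mathbb E^d\sum_{k=L}^{\tau-1}\mathbb 1\{T>k\}\,\pi_k(1-\pi_k)\Delta_k^2\le v^2 .
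$$

Condition (B3) always holds with $v=1/2$, because its left side is part of the martingale decomposition of $\operatorname{Var}(Y)$. Condition (B2) can be checked from data. Its left side is at most $c^{-L}/g$ times the probability of observing a non-recurrent survivor who followed $d$. The covariate process need not be Markov, stationary or mixing.

**Own-record learner.** For each state $z$ occupied in the window, let $i_z$ and $j_z$ count the window visits at which $d$ prescribes $1$ and $0$. Let $M_z$ be the number of treated visits among the first $N$ later visits to $z$. Set
$$
\widehat w^d=\mathbb 1\{A_{0:L-1}=d,\ \text{recurrent}\}\prod_z\frac{\binom{N+i_z+j_z}{M_z+i_z}}{\binom N{M_z}}. \tag{3}
$$
For a single prescribed dose, the weight is $(N+1)/(M_z+1)$.

Use $\widehat w=\widehat w^a-\widehat w^b$ in (1), with known $\Gamma$. The learner is $\widehat\theta(h)=\sum_i\alpha_i\Phi_i$, where the smoothing weights $\alpha_i$ depend only on $h$ and the landmark histories.

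### 5.1 Theoretical properties

**Theorem 3 (Product bias and minimax optimality).** Assume (B1)–(B3) and $64L^2\le cN$.

(i) At every landmark history,
$$
\big|\mathbb E[\Phi\mid H_0=h]-\theta(h)\big|\le\mathsf b:=\frac{6(v+\sqrt\eta)L}{\sqrt{cN}}+2\eta+4Le^{-cN/8}.
$$
Conditionally on the landmark histories,
$$
\mathbb E\Big\{\widehat\theta(h)-\sum_i\alpha_i\theta(H_{0,i})\Big\}^2\le\frac{3}{gc^L}\sum_i\alpha_i^2+\mathsf b^2\Big(\sum_i|\alpha_i|\Big)^2 .
$$

(ii) Compare always versus never, with $\tau\ge L+N$ and $v\le1/2$. For every estimator $\widetilde\theta$, there is a model satisfying (B1)–(B3), with one landmark history, no censoring and $\eta=0$, in which
$$
\mathbb E|\widetilde\theta-\theta|\ge\frac1{32}\max\left\{1\wedge(nc^L)^{-1/2},\ \frac{vL}{\sqrt{cN}}\right\}.
$$

*Proof in App. C.*

Consequently, for fixed $g$, $\eta=0$ and $e^{-cN/16}\le v\le1/2$, the minimax error in a stratum of $n$ patients has order
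$$
1\wedge\frac1{\sqrt{nc^L}}\ +\ \frac{vL}{\sqrt{cN}} .
$$
The sample mean of $\Phi$, clipped to $[-1,1]$, attains it.

**Remark 3.** The first term is unavoidable even for an oracle that observes $U$. The second is the price of hidden confounding. It is the product of the uncertainty in the patient's weight and the influence of later treatment.

- If later treatment has no effect and $\eta=0$, the bias is exponentially small, although each propensity is learned only to accuracy $N^{-1/2}$.
- If each later dose changes survival by $O(1/\tau)$, $N\asymp\tau$ and $\eta=0$, the bias is $O(1/\tau)$ for fixed $c$ and $L$. A horizon of order $\sqrt n$ then gives the oracle rate.

**Remark 4.** Suppose the censoring probabilities are estimated on a separate sample, with $|\log(\widehat\Gamma/\Gamma)|\le\epsilon$. This adds at most $2(e^\epsilon-1)$ to the bias, because $\mathbb E[|\Phi|\mid H_0]\le2$ (App. C).

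**Conclusion.** The natural course that follows a finite intervention can substitute for an unrecorded confounder, and we have determined the order of the remaining error. The results are theoretical and concern worst cases. The own-record learner requires the same personal rule to operate during and after the window, which is itself a substantive assumption. Without such a link, Theorem 2 gives a guarantee on average over landmarks.

# Supplementary Materials

We use three standard inequalities:

- Pinsker's inequality, $\operatorname{TV}\le\sqrt{\operatorname{KL}/2}$.
- The Bernoulli bound $\operatorname{KL}(p\|q)\le(p-q)^2/\{q(1-q)\}$.
- The binomial bound $\mathbb P(X\le\mathbb EX/2)\le e^{-\mathbb EX/8}$.

## A Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** Fix $U$ and multiply the conditional probabilities along a record. On $\{Y^{\rm obs}=1\}$, the observed law of $R$ has density $s\Gamma$ with respect to $P_{\omega(U)}$. Under intervention $a$, its law on $\{Y=1\}$ has density $s\,w^a_{\omega(U)}$. Integrating over $R$ and $U$ gives both identities. ∎

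**Proof of Theorem 1.**

*Upper bound.* Since $0\le s\le1$, Proposition 1 gives
$$
|\mathbb E\Phi-\theta|\le\sup_\omega\mathbb E_\omega|\widehat w-w_\omega| .
$$
Two models with the same observed law have the same $\mathbb E\Phi$. Taking the infimum over $\widehat w$ gives $\mathcal D\le2r$.

*Lower bound.* We use the following form of the minimax theorem (Fan, 1953). Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal Y$ be convex. If $f$ is convex and lower semicontinuous in $x$ and affine in $y$, then $\min_x\sup_yf=\sup_y\min_xf$.

Let $\nu$ dominate the laws $P_\omega$. Clipping cannot increase the risk, so we may restrict $\widehat w$ to the ball of radius $c^{-L}$ in $L^\infty(\nu)$. This ball is weak-* compact. The risk
$$
\mathbb E_\omega|\widehat w-w_\omega|=\sup_{|\varphi|\le1}\int\varphi\,(\widehat w-w_\omega)\,dP_\omega
$$
is convex and weak-* lower semicontinuous. Take $\mathcal Y$ to be the finitely supported priors on $\Omega$. For each $\epsilon>0$, the minimax theorem gives such a prior $F$ with Bayes risk at least $r-\epsilon$.

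Let $U=\omega\sim F$, and let $\widehat w_F(R)$ be the smallest posterior median of $w_\omega(R)$. Put
$$
\chi(R,\omega)=\operatorname{sign}\{w_\omega(R)-\widehat w_F(R)\}.
$$
On ties, assign the value in $[-1,1]$ that makes $\mathbb E[\chi\mid R]=0$. This is possible because, at a median, the masses strictly above and strictly below differ by at most the mass of the tie.

Consider two uncensored models in which death occurs only in the last interval, with survival probabilities
$$
s_\pm(R,\omega)=\tfrac12\{1\pm\chi(R,\omega)\}.
$$
Let the terminal covariate be constant. The record has the same law in both models, and survival given the record has probability $1/2$. The observed laws therefore agree. By Proposition 1,
$$
\theta_+-\theta_-=\mathbb E[\chi w_\omega]=\mathbb E[\chi(w_\omega-\widehat w_F)]=\mathbb E|w_\omega-\widehat w_F|\ge r-\epsilon .
$$

*Untruncated records.* If death occurs only in the last interval, weighting by $1/\Gamma$ identifies the uncensored joint law of $(R,Y)$. It therefore identifies $\mathbb E[\widehat w(s-\tfrac12)]$. Since $\mathbb E_\omega w_\omega=0$, we also have $\theta=\mathbb E[w_\omega(s-\tfrac12)]$. These two quantities differ by at most half the maximal risk of $\widehat w$, so $\mathcal D\le r$. The models constructed above belong to this subclass, which gives equality. ∎

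## B Proof of Theorem 2

### B.1 The information bound

The observed propensity minimizes the conditional expected KL divergence. Replacing $\bar\pi_k$ by another predictor $q_k(\cdot\mid H_k)$ can therefore only increase $\mathcal I$.

Suppose the patient follows rule $\pi^{(J)}$, where $\mathbb P(J=j)=f_j$. Choose $q_k$ to be the mixture of the rules with initial weights $f_j$, updated using treatment likelihoods only. With products taken over the patient's observed decisions,
$$
\prod_kq_k(A_k\mid H_k)=\sum_jf_j\prod_k\pi^{(j)}_k(A_k\mid H_k)\ge f_J\prod_k\pi_k^{(J)}(A_k\mid H_k).
$$
Taking logarithms and expectations gives $\mathcal I\le\mathbb E\log(1/f_J)$.

### B.2 Upper bound

Fix $t$ and $a$, and put $\rho=\tau\lambda$. Let $V_k(h,u)$ be the probability of surviving through $t+\tau$ under the intervention, starting at risk from $(H_k,U)=(h,u)$. Then $1-\rho\le V_k\le1$.

Define three conditional laws of $U$:

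- $\nu_k^-$ conditions on $H_k$, $T>k$ and $C>k-1$.
- $\nu_k$ conditions on $H_k$ and $E_k=1$.
- $\nu_k^a$ also conditions on $A_k=a_{k-t}$ inside the window, and equals $\nu_k$ after it.

Write $\nu V$ for integration in $u$, and set $e_k=m_k^a-\nu_kV_k$. Thus $e_t=m^a_t-S^a_t$ and $e_{t+\tau}=0$. Let $\mathcal K_k$ be the sub-probability kernel in (2), so that $m^a_k=\mathcal K_km^a_{k+1}$. The tower property gives $\nu_k^aV_k=\mathcal K_k(\nu^-_{k+1}V_{k+1})$. Subtracting,
$$
e_k=(\nu_k^a-\nu_k)V_k+\mathcal K_k\big\{e_{k+1}+(\nu_{k+1}-\nu^-_{k+1})V_{k+1}\big\}. \tag{4}
$$

The law $\nu_k^-$ is a mixture giving weight at least $1-\mu$ to $\nu_k$. Hence $|(\nu_k-\nu_k^-)V_k|\le\mu\rho$.

Let $\iota_k(H_k)$ be the mutual information between $U$ and $A_k$ given $H_k$ and $E_k=1$. Then $\mathcal I=\sum_{k<K+L}\mathbb E[E_k\iota_k]$. Mutual information is the expected divergence of the posterior from the prior, so $\iota_k\ge c\operatorname{KL}(\nu_k^a\|\nu_k)$. Pinsker's inequality gives
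$$
|(\nu_k^a-\nu_k)V_k|\le\rho\sqrt{\iota_k/(2c)} .
$$
Iterating (4), we obtain
$$
|e_t|\le\rho\sum_{\delta<L}\mathcal K_t\cdots\mathcal K_{t+\delta-1}\sqrt{\iota_{t+\delta}/(2c)}+\tau\mu\rho .
$$

Compare $\mathcal K_t\cdots\mathcal K_{t+\delta-1}$ with the observed conditional law of $H_{t+\delta}$ on $\{E_{t+\delta}=1\}$. The observed law has an additional treatment factor and an additional censoring factor at each step. The density of the first with respect to the second is thus at most $\{c(1-\mu)\}^{-\delta}\le2c^{-\delta}$. By Jensen's inequality, the square of the $\delta$th summand is at most
$$
c^{-\delta-1}\,\mathbb E[E_{t+\delta}\,\iota_{t+\delta}\mid H_t,E_t=1].
$$
Averaging over landmarks and applying Minkowski's inequality gives
$$
\|m^a-S^a\|_K\le\rho\sqrt{\mathcal I/K}\sum_{\delta<L}c^{-(\delta+1)/2}+\tau\mu\rho .
$$
The sum is at most $c^{-L/2}/(1-\sqrt c)\le2.5\,c^{-L/2}$. Adding the bound for $b$ proves (i). ∎

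### B.3 Lower bound

*Construction.* Form $B$ consecutive blocks of length $m=\lfloor K/B\rfloor\ge2\tau$. Let $U_1,\dots,U_B$ be independent fair bits, and put
$$
\epsilon=\min\{1,(400\,mc^L)^{-1/2}\}.
$$
Call a decision *triggered* if the preceding $L-1$ decisions lie in its block and all equal $1$. In block $j$, the hazard is $\lambda U_j$. The treatment probability is $c(1+\epsilon U_j)$ at triggered decisions and $c$ otherwise. After the last block, use hazard $0$ and treatment probability $c$. There are no covariates and no censoring.

Treatment has no effect, so $\theta=0$. By App. B.1, $\mathcal I\le B\log2$.

For the second model, take $U$ constant and use the observed propensities and hazards of the first model as its mechanisms. It satisfies the same bounds and has the same observed law. By (4), its effect is $\theta'=\theta^{\rm obs}$. It remains to bound $\|\theta^{\rm obs}\|_K$ from below.

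*Signs.* At least $K/4$ landmarks have $[t,t+\tau)$ inside one block. Fix one, in block $j$. Then $V_k=(1-\lambda U_j)^{t+\tau-k}$.

The likelihood factorizes over the bits. Observing treatment weakly raises the posterior probability of $U_j=1$, and observing no treatment weakly lowers it. All terms generated by (4) are therefore nonpositive for $a$ and nonnegative for $b$. Hence $|\theta_t^{\rm obs}|$ is at least the magnitude of the term for $a$ at time $t+L-1$.

*An event of constant probability.* Let $\Lambda$ be the likelihood ratio, for $U_j=1$ against $U_j=0$, of the block's treatments before $t$, ignoring deaths. Under $U_j=0$, these treatments are independent Bernoulli$(c)$. The KL divergence of this law from the alternative is at most
$$
mc^{L-1}\cdot3c\epsilon^2\le3/400 .
$$
Pinsker's inequality gives $\mathbb E_0|\Lambda-1|\le1/8$, so $\mathbb P_0(|\Lambda-1|>1/2)\le1/4$.

Consider the event that $E_t=1$, that $\Lambda\in[1/2,3/2]$, and that either $t$ starts the block or $A_{t-1}=0$. Since $(1-\lambda)^K\ge1/2$, we have $\mathbb P(U_j=0,E_t=1)\ge1/4$. The event therefore has probability at least $\frac14(1-\frac14-\frac13)>\frac1{10}$.

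*The last term.* On this event, the final decision of the all-ones window is triggered and the earlier ones are not. Just before it, the posterior odds of $U_j=1$ equal $\Lambda$ times a survival factor in $[1/2,1]$. The posterior probability $q$ thus satisfies $q(1-q)\ge4/25$. Observing treatment raises $q$ by
$$
\frac{q(1-q)\epsilon}{1+q\epsilon}\ge\frac{2\epsilon}{25}.
$$
The two values of $V_{t+L-1}$ differ by $1-(1-\lambda)^{\tau-L+1}\ge\tau\lambda/4$. The preceding kernels have total mass at least $1/2$. Hence $|\theta_t^{\rm obs}|\ge\epsilon\tau\lambda/100$ on the event, and
$$
\|\theta^{\rm obs}\|_K\ge\frac{\epsilon\tau\lambda}{100\sqrt{40}} .
$$
Finally, $\epsilon\ge\frac1{20}\min\{1,\sqrt{B/(Kc^L)}\}$, which proves (ii). ∎

## C Proof of Theorem 3

### C.1 Moments of the own-record weight

**Lemma 1.** Let $M_z\sim\operatorname{Bin}(N,p_z)$ be independent, with $p_z\in[c,1-c]$. Suppose $\sum_z(i_z+j_z)=L$ and $64L^2\le cN$. Define
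$$
\xi=\prod_zp_z^{i_z}(1-p_z)^{j_z}\frac{\binom{N+i_z+j_z}{M_z+i_z}}{\binom N{M_z}} .
$$
Then
$$
1-2Le^{-cN/8}\le\mathbb E\xi\le1,\qquad \operatorname{Var}\xi\le\frac{9L^2}{cN},\qquad \mathbb E\xi^2\le\frac32 .
$$

*Proof.* Put $x=cN\ge64L^2$. Consider one factor $\xi_z$, drop the subscripts on $i,j,p,M$, and let $l=i+j\ge1$. Let $f_N$ be the $\operatorname{Bin}(N,p)$ mass function. Then $\xi_z=f_{N+l}(M+i)/f_N(M)$, so
$$
\mathbb E\xi_z=\sum_{y=0}^Nf_{N+l}(y+i).
$$
This is the probability of at least $i$ successes and at least $j$ failures in $N+l$ trials. Both counts have mean at least $x$, while $i,j\le x/64$. Thus $1-2e^{-x/8}\le\mathbb E\xi_z\le1$. There are at most $L$ independent factors, which proves the first claim.

For the second moment, direct cancellation gives $\mathbb E\xi_z^2=\sum_{y=0}^Nf_{N+2l}(y+2i)\,\psi(y)$, where
$$
\psi(y)=\prod_{q=1}^l\frac{N+q}{N+l+q}\ \prod_{q=1}^i\frac{y+i+q}{y+q}\ \prod_{q=1}^j\frac{N-y+j+q}{N-y+q}.
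$$
If both $y$ and $N-y$ are at least $x/4$, then $\psi(y)\le e^{4l^2/x}$.

For every $y$, we have $\psi(y)\le\binom{2i}i\binom{2j}j\le4^l$. The remaining values of $y$ correspond to fewer than $x/2$ successes or fewer than $x/2$ failures in $N+2l$ trials. Their total mass is at most $2e^{-x/8}$. Since $l\le x/64$ and $x\ge64$, they contribute at most
$$
2\cdot4^le^{-x/8}\le2e^{-3x/32}\le1/x .
$$
Therefore $\mathbb E\xi_z^2\le e^{5l^2/x}$, and
$$
\mathbb E\xi^2\le e^{5L^2/x}\le1+6L^2/x\le3/2 .
$$
Finally, $(\mathbb E\xi)^2\ge1-4Le^{-x/8}\ge1-L^2/x$, which gives the variance bound. ∎

### C.2 Upper bound

Fix $d\in\{a,b\}$, condition on $H_0=h$, and work under the intervention $d$. Put $\sigma=3L/\sqrt{cN}$.

We use the stack representation familiar from bandit theory (Lattimore and Szepesvári, 2020). Given $U$, attach to each state $z$ an independent sequence of Bernoulli$(\pi(1\mid z,U))$ variables, independent of all other noise. At the $q$th post-window visit to $z$, the treatment is the $q$th entry of its stack. By (B1), this reproduces the law of the process.

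For a patient alive at time $L$, define $\xi$ as in Lemma 1 from the first $N$ entries of the relevant stacks, whether or not they are ever read. Set $\xi=1$ for patients who die earlier. On recurrent records, $\widehat w^d/w^d_\omega=\xi$. Writing $\Phi^d=Y^{\rm obs}\widehat w^d/\Gamma$, the densities in the proof of Proposition 1 give
$$
\mathbb E\Phi^d=\mathbb E^d[Y\,\mathbb 1\{\text{recurrent}\}\,\xi]. \tag{5}
$$

Let $\mathcal G_k$ contain $U$ and everything that happens before $A_k$, and let $\mathcal G_k^+$ also contain $A_k$. Put $\xi_k=\mathbb E^d[\xi\mid\mathcal G_k]$ for $k\ge L$. Lemma 1 applies conditionally on $\mathcal G_L$.

Given either $\mathcal G_k$ or $\mathcal G_k^+$, unread entries retain their original independent laws. The conditional mean of $\xi$ therefore changes only when an entry is read. In particular, $\xi_{k+1}=\mathbb E^d[\xi\mid\mathcal G_k^+]$. At the same step,
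$$
\mathbb E^d[Y\mid\mathcal G_k^+]-\mathbb E^d[Y\mid\mathcal G_k]=\mathbb 1\{T>k\}(A_k-\pi_k)\Delta_k .
$$
Since $Y$ is $\mathcal G_\tau$-measurable, it follows that
$$
\mathbb E^d[Y(\xi-\xi_L)]=\sum_{k=L}^{\tau-1}\mathbb E^d\big[(\xi_{k+1}-\xi_k)\,\mathbb 1\{T>k\}(A_k-\pi_k)\Delta_k\big].
$$
Lemma 1 gives $\sum_k\mathbb E^d(\xi_{k+1}-\xi_k)^2\le\sigma^2$. By Cauchy–Schwarz and (B3),
$$
|\mathbb E^d[Y(\xi-\xi_L)]|\le v\sigma .
$$
Lemma 1 and (B2) also give
$$
|\mathbb E^d[Y(\xi_L-1)]|\le2Le^{-cN/8},\qquad
0\le\mathbb E^d[Y\,\mathbb 1\{\text{not recurrent}\}\,\xi]\le\eta+\sqrt\eta\,\sigma .
$$
The last bound follows by writing $\xi=\xi_L+(\xi-\xi_L)$ and using $\xi_L\le1$. Substituting these three bounds in (5) and adding over $d$ gives the bias bound $\mathsf b$.

Equation (5) also shows that $\mathbb E|\Phi|\le2$. The same change of measure gives
$$
\mathbb E(\Phi^d)^2\le g^{-1}c^{-L}\,\mathbb E^d\xi^2\le\frac3{2gc^L}.
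$$
The variables $\Phi^a$ and $\Phi^b$ have disjoint supports, so $\mathbb E\Phi^2\le3/(gc^L)$. Each pseudo-outcome uses one patient's data. They are therefore independent given the landmark histories, and the bias–variance decomposition completes the proof of (i). ∎

### C.3 Lower bound

*Hidden confounding.* Use the deterministic states $Z_k=\mathbb 1\{k\ge L+N\}$. Let $U$ be uniform on $\{-,+\}$, and put $\epsilon=1/(2\sqrt{cN})$. In state $0$, the two treatment probabilities are $p_-=c$ and $p_+=c(1+\epsilon)$. In state $1$, both are $1/2$. Conditions (B1) and (B2) hold with $\eta=0$.

Let $P_\pm$ be the mass functions of the record. For $\chi\in\{-1,1\}$, let death occur only in the last interval, with survival probabilities
$$
s(R,+)=\frac12+\chi v\frac{P_-(R)}{P_+(R)+P_-(R)},\qquad
s(R,-)=\frac12-\chi v\frac{P_+(R)}{P_+(R)+P_-(R)} .
$$
Given $U$, these range over an interval of length at most $v$. The left side of (B3) equals $\mathbb E\operatorname{Var}^d(s\mid U)\le v^2/4$, so (B3) holds. Survival given the record has probability $1/2$ for both values of $\chi$. The two observed laws therefore agree.

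Write $w^d_\pm$ for the constant value of the weight on records that begin with $d$. Then
$$
S^d-\frac12=\frac{\chi v}2\,(w_+^d-w_-^d)\sum_{R:\,A_{0:L-1}=d}\frac{P_+(R)P_-(R)}{P_+(R)+P_-(R)} . \tag{6}
$$
The two laws of the post-window treatments have KL divergence at most $Nc\epsilon^2/(1-c)\le3/8$. Their total variation distance is therefore below $1/2$. Since $xy/(x+y)\ge\min(x,y)/2$, the sum in (6) is at least $c^L/4$ for $d=a$. Also,
$$
w_-^a-w_+^a=c^{-L}\{1-(1+\epsilon)^{-L}\}\ge c^{-L}L\epsilon/2,
$$
because $L\epsilon\le1$. Hence $|S^a-\frac12|\ge vL/(32\sqrt{cN})$.

For $d=b$, the right side of (6) has the opposite sign. The two models thus have opposite effects, each of magnitude at least $vL/(32\sqrt{cN})$. Every estimator has at least this expected error in one of them.

*Sampling error.* Take $U$ constant and treatment probability $c$. Let death occur only in the last interval, with survival probability $\frac12+\vartheta\,\mathbb 1\{A_{0:L-1}=a\}$. Then $\theta=\vartheta$, and (B3) holds with $v=0$.

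Compare $\vartheta=0$ with $\vartheta_1=\frac14\{1\wedge(nc^L)^{-1/2}\}$. The KL divergence between the samples is at most $4nc^L\vartheta_1^2\le1/4$, so their total variation distance is below $1/2$. The sum of the two absolute risks is at least $\vartheta_1(1-\operatorname{TV})$. One of them is therefore at least $\vartheta_1/4$, which proves (ii). ∎

## D Proof of Corollary 1

By Theorem 1, it suffices to bound $r$. The lower bounds use finite subclasses of types, which are dominated.

**Part 1.** Suppose $L=o(\sqrt\tau)$. Use (3) with one state and $N=\tau-L$. Its risk is $\mathbb E^a|\xi-1|+\mathbb E^b|\xi-1|$, which tends to zero by Lemma 1.

Now suppose $L/\sqrt\tau\to\infty$. Fix an integer $J$ and a number $\delta\in(0,1)$. Put $\epsilon=(L\sqrt\tau)^{-1/2}$ and consider the types $p_j=\frac12+j\epsilon$ for $j=1,\dots,J$. Because $\tau\epsilon^2\to0$, their post-window laws $Q_j$ are within $o(1)$ of one another in total variation. Because $L\epsilon\to\infty$, consecutive values of $p_j^L$ eventually differ by a factor greater than $2/\delta$.

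Records beginning with $a$ contribute $\int|p_j^L\widehat w-1|\,dQ_j$ to the risk of type $j$. For each such record, $p_j^L\widehat w\in(\delta,2)$ for at most one $j$. For every other $j$, the loss is at least $1-\delta$. Truncating the loss at $1$ and replacing $Q_j$ by $Q_1$ shows that the average contribution is at least $(1-1/J)(1-\delta)-o(1)$.

The same argument applies to records beginning with $b$, using $-\widehat w$ and $(1-p_j)^L$. Letting $J\to\infty$ and $\delta\to0$ gives $\liminf\mathcal D\ge2$. The bound $\mathcal D\le2$ always holds.

**Part 2.** Maximize the record's treatment log-likelihood over coefficients whose fitted probabilities all lie in $[c,1-c]$. This set is compact and convex, and it contains the true $\beta$. On it, the log-likelihood is $c(1-c)\kappa\tau$-strongly concave. Hence
$$
\|\widehat\beta-\beta\|\le\frac{\|\sum_{k<\tau}\phi_k(A_k-\pi_k)\|}{c(1-c)\kappa\tau}.
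$$
The sum is a martingale with second moment at most $\tau/4$. The weight is $Lc^{-L}$-Lipschitz in $\beta$ on the same set. Plugging in $\widehat\beta$ gives $r\lesssim1/(\kappa\sqrt\tau)$.

**Part 3.** Put $m=\min\{\tau,\lceil\zeta^{-2/3}\rceil\}$, with $m=\tau$ if $\zeta=0$. Then $m^{-1/2}\asymp\tau^{-1/2}+\zeta^{1/3}$.

For the upper bound, let $\widehat p$ be the mean of the first $m$ treatments, clipped to $[c,1-c]$. The martingale variance bound and the drift condition give, for $k<L$,
$$
\mathbb E|\widehat p-\pi_k|\le\frac1{2\sqrt m}+(m+L)\zeta\lesssim m^{-1/2}.
$$
The weight is Lipschitz in its $L$ propensities, so $r\lesssim m^{-1/2}$.

For the lower bound, put $\epsilon=1/(8\sqrt m)$ and take two types with deterministic propensities $\frac12\pm\epsilon_k$. Use $\epsilon_k=\epsilon$ if $m=\tau$, and $\epsilon_k=\epsilon(1-k/m)_+$ otherwise. Both types satisfy the drift condition. Their post-window laws have KL divergence at most $4/15$, and hence total variation distance below $1/2$.

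On records beginning with $a$, we have $w_+/w_-\le1-2\epsilon$. These records carry common mass $\sum\min(P_+,P_-)\ge1/(2w_-)$. The sum of the two risks is therefore at least
$$
\sum_R|w_+-w_-|\min(P_+,P_-)\ge\epsilon ,
$$
which gives $r\gtrsim m^{-1/2}$. ∎
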